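# Beyond the Best Single Network: How Small Can the Base Learners of a Deep Cox Ensemble Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with subsampled ensembles of deep networks has been justified by tying the bias of the ensemble to the approximation error of the best single network. The mean of an ensemble, however, ranges over the convex hull of the network class. We quantify what this gains on compositional Hölder classes. Suppose that every component has $t\ge2$ arguments and smoothness $\gamma\ge1$. At polylogarithmic depth, one network needs about $\epsilon^{-t/\gamma}$ parameters for accuracy $\epsilon$. We show that an average of uniformly bounded networks needs only about $\epsilon^{-\rho}$ parameters per member, where

$$\rho=\max\{t/\gamma-2,\ t/\gamma^2\}.$$

This is the best exponent valid for all such compositions. With $q+1\ge2$ levels it cannot be lowered by more than $2t^{-q}$, and it cannot be lowered at all when the first term dominates. Our bounds also cover unequal levels and members required to stay close to the target. For two Lipschitz levels, where the general bounds differ, we find the exact exponent $t-2/(t+1)$. In the nonparametric Cox model, base learners polynomially smaller than the usual minimax architecture can retain its rate for log-hazard contrasts. Below an explicit size, no training rule can.

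## 1 Introduction

Averaging deep neural networks (DNNs) fitted to subsamples is one of the few routes to confidence intervals for a nonparametric DNN estimate. Such intervals require the average to have small bias. It has not been established how large the individual networks must be for this to be possible.

Consider the nonparametric version of the model of Cox (1972),

$$\lambda(u\mid\mathbf X)=\lambda_0(u)\exp\{g_0(\mathbf X)\},\qquad \mathbf X\in[0,1]^{p_0},\quad g_0(\mathbf 0)=0,\tag{1}$$

and the log-hazard contrast $\psi(\mathbf x,\mathbf x')=g_0(\mathbf x)-g_0(\mathbf x')$. Ghosal, Meng and Li (2026), hereafter GML, estimate $g_0$ by averaging $B$ bounded networks with $s$ nonzero parameters each. Their Theorem 1 bounds the error of the best such network, and their Condition 3 ties the bias of a base learner to that error. To make the bias negligible, they take $s$ polynomially larger than the size used for minimax estimation. Ghosal, Meng, Sun and Li (2026) keep this scaling for treatment effects.

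An average of networks need not belong to the class of its members. The limit on its bias is the distance from $g_0$ to the *convex hull* of that class. We bound this distance from both sides.

1. **Small bias from small members.** We construct random networks whose means approximate a compositional function polynomially better than single networks of the same size can. When $t\le2\gamma$, the error drops from $s^{-\gamma/t}$ to $s^{-\gamma^2/t}$, while every member keeps the single-network rate up to logarithms.

2. **A lower bound for every ensemble.** Composition creates an obstruction that averaging cannot remove. A smooth enough function of a few variables is approximated by averages of networks of polylogarithmic size. Compositions of many such functions require members of polynomial size, with an exponent approaching that of our construction.

3. **Consequences for Cox ensembles.** We obtain sufficient and necessary base-learner sizes for the usual compositional rate. In the parametrization of GML, the threshold for the architecture exponent $\delta$ is negative whenever the outer levels have smoothness greater than one.

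Single-network rates are well understood (Yarotsky, 2017; Schmidt-Hieber, 2020), with recent sharp forms in Nagler (2026) and Nagler and Langer (2026). The closest work on convex classes constrains a norm of the weights (Barron, 1993; Jiao, Wang and Yang, 2023; Yang and Zhou, 2023). Here the constraints are the size and the supremum norm of each member.

Without composition, our bounds follow from two familiar tools: Maurey's sampling argument (Pisier, 1981) and a Rademacher comparison like that of Jiao, Wang and Yang. To our knowledge, the results for compositions are new, although they borrow several ideas. Bias removal by Taylor expansion with independent copies is classical in functional estimation (Nemirovski, 2000). Mixing approximants to improve their order is used in quantum circuit synthesis (Campbell, 2017). Products of smoothness indices appear in the sup-norm estimation rates of Juditsky, Lepski and Tsybakov (2009). Our lower bound uses hypercontractivity as in the analysis of XOR random access codes (Ben-Aroya, Regev and de Wolf, 2008). Theorem 3 uses the random-sign sketches of Alon, Matias and Szegedy (1999) and Dobra et al. (2002).

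Section 2 fixes the classes and Section 3 defines the ensembles. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendix.

### 1.1 Notation

Constants $c,C$ depend only on the fixed parameters of the classes and conditions below, and may change between occurrences. Given an accuracy $\epsilon$, put $\Lambda=\log(1/\epsilon)$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ or $a=\tilde O(b)$ for $|a|\le C\Lambda^Cb$. The two-sided relations are $\asymp$ and $\approx$. Errors in contrasts are measured by

$$\|h\|_{\rm c}^2=\iint_{[0,1]^{p_0}\times[0,1]^{p_0}}\{h(\mathbf x)-h(\mathbf x')\}^2\,d\mathbf x\,d\mathbf x'.$$

This seminorm ignores additive constants, and $\|h\|_{\rm c}\le2\|h\|_\infty$.

## 2 Preliminaries

### 2.1 Sparse Networks with an Envelope

Consider ReLU networks $f$ with $L$ hidden layers of width $s\ge2$, at most $s$ nonzero weights and shifts, and all parameters in $[-1,1]$. Let $\mathcal F_s$ consist of the functions $f-f(\mathbf 0)$ that are bounded by a fixed $F$ on $[0,1]^{p_0}$. Wider layers add nothing, because inactive units can be deleted.

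This is the class of GML, with the entrywise weight bound of Schmidt-Hieber (2020). Read literally, the matrix norm in GML bounds absolute row sums, which would make every network 1-Lipschitz. Our lower bounds hold under that reading too.

### 2.2 Compositional Hölder Classes and the Cox Model

For $\gamma>0$, put $k=\lceil\gamma\rceil-1$. The $\gamma$-Hölder norm of $f$ is

$$\sum_{|\beta|\le k}\|\partial^\beta f\|_\infty+\sum_{|\beta|=k}\sup_{\mathbf z\ne\mathbf z'}\frac{|\partial^\beta f(\mathbf z)-\partial^\beta f(\mathbf z')|}{|\mathbf z-\mathbf z'|_\infty^{\gamma-k}}.$$

The class $\mathcal G=\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\gamma,K)$ consists of the functions $g=g^{(q)}\circ\dots\circ g^{(0)}$ with $g(\mathbf 0)=0$, where

$$g^{(i)}:[a_i,b_i]^{d_i}\to[a_{i+1},b_{i+1}]^{d_{i+1}},\qquad -K\le a_i<b_i\le K.$$

Here $[a_0,b_0]=[0,1]$, $d_0=p_0$ and $d_{q+1}=1$. Each component of $g^{(i)}$ depends on at most $t_i$ coordinates and has $\gamma_i$-Hölder norm at most $K$.

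Let $\gamma_i^*=\gamma_i\prod_{j>i}(\gamma_j\wedge1)$, and define

$$\kappa_{ii}=\frac{t_i}{\gamma_i^*},\quad m_{ii}=1,\qquad\quad \kappa_{il}=\frac{t_i}{\gamma_i^*(\gamma_l\vee1)},\quad m_{il}=t_{i+1}\cdots t_l\quad(i<l).$$

Thus $m_{il}$ counts the level-$i$ components that can feed one level-$l$ component. Put

$$\kappa=\max_i\kappa_{ii},\qquad\kappa'=\max_{i<l}\kappa_{il},$$

with $\kappa'=0$ if $q=0$. Up to logarithms, the single-network approximation rate of GML is $s^{-1/\kappa}$. Their benchmark for squared estimation error is $\phi_n=n^{-c_{\rm eff}}$, where $c_{\rm eff}=2/(2+\kappa)$.

**Example 1.** For an unstructured function of ten variables with smoothness two, $\kappa=5$ and $\kappa'=0$.

**Example 2.** Generalized additive functions $f\{m^{-1}\sum_{j\le m}h_j(x_j)\}$ with smoothness $\gamma\ge1$ are covered by $\mathbf t=(1,m,1)$ and $\boldsymbol\gamma=(\gamma,m\gamma,\gamma)$. Then $\kappa=1/\gamma$, $\kappa'=\kappa_{02}=1/\gamma^2$ and $m_{02}=m$.

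In model (1) we assume $g_0\in\mathcal G$. The event time $T_U$ and the censoring time $T_C$ are independent given $\mathbf X$. The data are $n$ independent copies of $(T,\Delta,\mathbf X)$, where $T=T_U\wedge T_C$ and $\Delta=\mathbb I(T_U\le T_C)$.

## 3 Ensembles of Small Base Learners

An *ensemble* is any average $\hat g_B=B^{-1}\sum_{b=1}^B\hat g^b$ with $\hat g^b\in\mathcal F_s$. Its contrast estimate is $\hat\psi_B(\mathbf x,\mathbf x')=\hat g_B(\mathbf x)-\hat g_B(\mathbf x')$. Both a realized ensemble and its expectation are means of random elements of $\mathcal F_s$.

Call a random element $G$ of $\mathcal F_s$ an *$(\epsilon,\sigma)$-representation* of $g$ if

$$\|\mathbb EG-g\|_\infty\le\epsilon\qquad\text{and}\qquad\|G-g\|_\infty\le\sigma\ \text{ almost surely}.$$

We call $\epsilon$ the bias and $\sigma$ the spread. Let $s^*(\epsilon,\sigma)$ be the least $s$ for which every $g\in\mathcal G$ has such a representation.

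The case $\sigma=\epsilon$ is approximation by one network. At $\sigma=F+K$ the spread constraint is void, and we write $s^*(\epsilon)=s^*(\epsilon,F+K)$. Representations lead to the following Cox ensemble.

> **Algorithm 1: Subsampling with Randomized Compression**
>
> 1. **Input:** The data, a subsample size $r\ge2$, an ensemble size $B$ and a tolerance $\epsilon$. Fix a smallest $\phi_r^{1/2}$-net $\mathcal N\subset\mathcal G$ in the supremum norm.
> 2. **Subsampling:** Draw $B$ subsets of size $r$ and form $\lfloor r/2\rfloor$ disjoint pairs in each, independently of the data. For each pair put $Y=\mathbb I(T<T',\Delta=1)$ and $I=Y+\mathbb I(T'<T,\Delta'=1)$.
> 3. **Pilot fits:** Let $\tilde g^b\in\mathcal N$ minimize $\sum I(Y-p_g)^2$ over the pairs in subset $b$, where $p_g=[1+e^{g(\mathbf X')-g(\mathbf X)}]^{-1}$.
> 4. **Compression:** Given the pilots, draw each $\hat g^b$ independently from an $(\epsilon,1)$-representation of $\tilde g^b$.
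> 5. **Output:** The average $\hat g_B$.

## 4 Theoretical Results

**Condition A.** $F\ge K+1$, and $\Lambda^3\lesssim L\lesssim\Lambda^\mu$ for a fixed $\mu\ge3$.

When $\epsilon$ is a negative power of $n$, these depths are among those allowed by GML.

**Theorem 1 (Sufficient Member Size).** *Under Condition A, for all small $\epsilon$ and all $\sigma\in[\epsilon,F+K]$,*

$$s^*(\epsilon,\sigma)\ \lessapprox\ \underbrace{\sigma^{-\kappa}}_{\text{accuracy of a member}}+\underbrace{\epsilon^{2-\kappa}\sigma^{-2}}_{\text{sampled fine scales}}+\underbrace{\epsilon^{-\kappa'}}_{\text{composition}}.\tag{2}$$

Each member stores the low frequencies of every component and a random sample of the high frequencies. Composing these random components directly would reintroduce bias. The proof instead expands the composition around its low-frequency version and estimates each factor of the expansion independently.

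For lower bounds, the levels must be wide enough to give different components different inputs.

**Condition B.** $K\ge2$, and $d_i\ge t_it_{i+1}\cdots t_q$ for $0\le i\le q$.

**Theorem 2 (Necessary Member Size).** *Under Condition B there is $c>0$ with the following property. Let $i\le l$, $L\ge1$ and $0<\epsilon\le\sigma\wedge1$. If*

$$sL\log(s/\epsilon)\le c\,\epsilon^{-\kappa_{il}}(\epsilon/\sigma)^{2/m_{il}},\tag{3}$$

*then there is $g_0\in\mathcal G$ such that $\|\mathbb EG-g_0\|_{\rm c}\ge4\epsilon$ for every random $G\in\mathcal F_s$ with $\|G-g_0\|_\infty\le\sigma$ almost surely.*

The obstruction holds in mean square over pairs of profiles. It is therefore unrelated to the normalization $g_0(\mathbf 0)=0$ or to exceptional points. To compare the two theorems, put

$$\overline\rho=\max\{\kappa-2,\kappa'\},\qquad\underline\rho=\max_{i\le l}\,(\kappa_{il}-2/m_{il})_+ .$$

**Corollary 1.** *Under Conditions A and B, the following hold as $\epsilon\to0$, for $\sigma\in[\epsilon,F+K]$.*

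*(i) $s^*(\epsilon,\sigma)\approx\sigma^{-\kappa}+\epsilon^{2-\kappa}\sigma^{-2}$ whenever the right side is $\gtrsim\epsilon^{-\kappa'}$. This covers every $\sigma$ if $q=0$ or $\kappa-2\ge\kappa'$.*

*(ii) $\epsilon^{-\underline\rho}\lessapprox s^*(\epsilon)\lessapprox\epsilon^{-\overline\rho}$.*

*(iii) If $q\ge1$, $t_i=t\ge2$ and $\gamma_i=\gamma\ge1$ for all $i$, then*

$$\underline\rho\ge\max\Big\{\frac t\gamma-2,\ \frac t{\gamma^2}-\frac2{t^q}\Big\},\qquad\overline\rho=\max\Big\{\frac t\gamma-2,\ \frac t{\gamma^2}\Big\}.$$

*Hence $\overline\rho$ is the smallest exponent valid for all $q$ and $\mathbf d$.*

In Example 1, averaging lowers the exponent from $5$ to exactly $3$. In Example 2, it lowers the exponent from $1/\gamma$ to between $1/\gamma^2-2/m$ and $1/\gamma^2$. Each univariate component there needs members of only polylogarithmic size, so the polynomial cost for $m>2\gamma^2$ comes from composition.

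The results also show when the single-network benchmark of GML is the right one. Suppose every member must be within $\tilde O(s^{-1/\kappa})$ of the target. If $\kappa>2$, part (i) shows that averaging improves the worst-case bias by logarithmic factors at most. If $\kappa\le2$ and $q\ge1$, Theorem 1 gives bias $\tilde O(s^{-1/\kappa'})$.

For a fixed architecture, a correction of the kind seen in $\underline\rho$ can be real. In the next case, Corollary 1 only places the exponent in $[t-2/t,\ t]$.

**Theorem 3 (Two Lipschitz Levels).** *Let $q=1$, $\gamma_0=\gamma_1=1$ and $t_0=t_1=t\ge2$. Under Conditions A and B,*

$$s^*(\epsilon)\approx\epsilon^{-t+2/(t+1)}.$$

We now return to censored data.

**Condition C.** $T_C\le\tau$ for a fixed $\tau$. For some $c_0\in(0,1)$, the density of $\mathbf X$, $P(\Delta=1\mid\mathbf X)$ and $P(T_U\ge\tau\mid\mathbf X)$ are all at least $c_0$ on $[0,1]^{p_0}$.

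This is the nondegeneracy condition of GML together with a lower bound on the design density.

**Theorem 4 (Cox Ensembles).**

*(i) Under Conditions A and C, for small $\epsilon$, Algorithm 1 can be run with $s\lessapprox\epsilon^{-\overline\rho}$. Uniformly over $g_0\in\mathcal G$,*

$$\mathbb E\|\hat g_B-g_0\|_{\rm c}^2\lesssim\phi_r+\epsilon^2+B^{-1}.$$

*If $\tilde\psi_B$ is the contrast of the averaged pilots, then $\mathbb E(\hat\psi_B-\tilde\psi_B)^2\le4\epsilon^2+4/B$ at every pair of profiles. This last bound holds for any pilots with values in $\mathcal G$.*

*(ii) Under Condition B, suppose $\epsilon\le1$ and $sL\log(s/\epsilon)\le c\,\epsilon^{-\underline\rho}$. There is $g_0\in\mathcal G$ such that, for every training rule and all $r$ and $B$,*

$$\|\hat g_B-g_0\|_{\rm c}\ge4\epsilon\quad\text{for every sample},$$

*and $|\mathbb E\hat\psi_B-\psi|\ge4\epsilon$ at some pair of profiles.*

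GML use the scale $s\asymp n^{1+\delta}\phi_n\log n$ with $\delta\ge0$. Define

$$\overline\delta=\frac{\overline\rho-\kappa}{2+\kappa},\qquad\underline\delta=\frac{\underline\rho-\kappa}{2+\kappa}.$$

Take $r=\lceil n/\log n\rceil$, $B=n$ and $\epsilon=\phi_n^{1/2}$ in part (i). Every $\delta>\overline\delta$ then permits risk $O(\phi_n\log n)$. For $\delta<\underline\delta$ and polylogarithmic depth, part (ii) shows that the worst-case risk of every ensemble exceeds $\phi_n$ by a power of $n$.

When $\kappa-2\ge\kappa'$, both thresholds equal $-c_{\rm eff}$. In Example 1, the required size is $n^{3/7}$ instead of $n^{5/7}$, up to logarithms.

Both parts bear on inference. By (i), a limit law for $\tilde\psi_B$ survives compression whenever its scale dominates $\epsilon+B^{-1/2}$. At the function and pair supplied by (ii), suppose that $\hat\psi_B$ has standard deviation $o(\epsilon)$. Chebyshev's inequality then shows that an interval centered at $\hat\psi_B$ with length $o_p(\epsilon)$ has coverage tending to zero.

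## 5 Conclusion

The best single network can be a polynomially pessimistic benchmark for the bias of an ensemble. For equal levels, the dimension-free size exponent falls from $t/\gamma$ to $\max\{t/\gamma-2,\ t/\gamma^2\}$ and no further.

For a general fixed architecture with $\kappa'>\kappa-2$, we have not determined the exact exponent. The gap is at most $2/m_{il}$ for a pair attaining $\kappa'$, and can be substantial for small compositions. Logarithmic factors are not optimized, and the hard functions depend on $\epsilon$, as usual for worst-case bounds.

Algorithm 1 establishes attainability only. Its pilot step is not computationally efficient, and its members need not nearly maximize the partial likelihood. We prove no new central limit theorem, and whether gradient-trained ensembles realize any of this gain remains open.

## Appendix

### A.1 Auxiliary Lemmas

We use three standard facts.

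**Smoothing.** By Whitney's theorem (Stein, 1970, Chapter VI, Theorem 4), each component $f$ extends to $\mathbb R^t$ with Hölder norm $O(1)$, uniformly in its domain. Multiply the extension by a cutoff equal to one on $[-K,K]^t$ and supported in $(-2K,2K)^t$, and make it $4K$-periodic. The composition is unchanged.

Fix a smooth even function $\vartheta:\mathbb R^t\to[0,1]$, supported in $[-1,1]^t$ and equal to one near zero. For $\omega\ge1$, let $V_\omega$ multiply the $\mathbf k$th Fourier coefficient by $\vartheta(\mathbf k/\omega)$. This is convolution with a rescaled Schwartz kernel whose moments of positive order vanish. Hence $V_\omega f$ has Hölder norm $O(1)$ and degree at most $\omega$. With $f_\omega=V_\omega f-V_{\omega/2}f$ for $\omega\ge2$,

$$\|f-V_\omega f\|_\infty\lesssim\omega^{-\gamma},\qquad\|\partial^\beta f_\omega\|_\infty\lesssim\omega^{|\beta|-\gamma}.\tag{4}$$

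The second bound follows from the first by Bernstein's inequality for trigonometric polynomials.

**Entropy.** Lemma 5 of Schmidt-Hieber (2020) bounds the log $\eta$-covering number of $s$-sparse networks with layer widths $p_j$ by $(s+1)\log\{2\eta^{-1}(L+1)\prod_j(p_j+1)^2\}$. Therefore, for $\eta\le1$,

$$\log N(\eta,\mathcal F_s,\|\cdot\|_\infty)\lesssim sL\log(s/\eta).\tag{5}$$

**Hypercontractivity.** A multilinear polynomial $Z$ of degree $m$ in independent uniform signs satisfies (O'Donnell, 2014, Theorem 9.21)

$$\|Z\|_{L_v}\le v^{m/2}\|Z\|_{L_2},\qquad v\ge2.\tag{6}$$

A *circuit* is a directed acyclic graph of affine gates, binary products, cosines and ReLUs. Its size is its number of edges. We require depth $O(1)$, with size and coefficients at most $\epsilon^{-C}$. All gate values on the cube are then at most $\epsilon^{-C}$ in modulus.

An event is *negligible* if its probability is at most $\epsilon^{-C}e^{-\Lambda^2/2}$. A union of $\epsilon^{-C}$ negligible events is negligible.

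**Lemma 1.** *Assume Condition A, and let $\epsilon$ be small and $g\in\mathcal G$. Let $U$ be a random circuit with finitely many realizations and $U_0$ a fixed circuit, both of size at most $M$. Suppose that $\|\mathbb EU-g\|_\infty\le\epsilon_1$, that $\|U_0-g\|_\infty\le\sigma_1$, and that $\|U-g\|_\infty\le\sigma_1$ outside a negligible event. If $2\sigma_1+\epsilon\le1$, then $g$ has a $(2\epsilon_1+\epsilon,\ 2\sigma_1+\epsilon)$-representation with $s\lessapprox M$.*

*Proof.* Replace $U$ by $U_0$ on the exceptional event. This changes the mean by $o(\epsilon)$.

By Elbrächter et al. (2021, Section III), the product on $[-D,D]^2$ and the cosine on $[-D,D]$ are approximated within $\eta$ by ReLU networks of bounded width and depth $O(\log^2(1/\eta)+\log D)$, with parameters in $[-1,1]$. Multiplication by a constant of modulus at most $D$ is exact using $O(\log D)$ doubling layers. The identity $z=z_+-(-z)_+$ carries values between layers.

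Substitute these networks for the gates. The circuit has bounded depth, so gate errors are amplified by at most $\epsilon^{-C}$. Taking $\eta$ to be a high power of $\epsilon$ gives total error $\epsilon/4$, with depth $O(\Lambda^2)$ and $O(M\Lambda^2)$ parameters. Padding to depth $L$ costs $O(L)$ more.

Finally, subtract the value at $\mathbf 0$. Since $g(\mathbf 0)=0$, this at most doubles the bias and the spread. The result is bounded by $K+1\le F$. ∎

Write $\|P\|_A$ for the sum of the moduli of the Fourier coefficients of $P$. If $P$ has $t$ variables and degree at most $\omega$, with $\omega\ge1$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\|P\|_A\lesssim\omega^{t/2}\|P\|_\infty.\tag{7}$$

**Lemma 2.** *Let $P$ be a real trigonometric polynomial and $N$ a positive integer. Suppose that $N$, $\|P\|_A$ and the degree of $P$ are at most $\epsilon^{-C}$. There is a random sum $\tilde P$ of $N$ cosine terms such that $\mathbb E\tilde P=P$ and, outside a negligible event,*

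$$\|\tilde P-P\|_\infty\lesssim\Lambda\|P\|_A/\sqrt N.$$

*Proof.* Write $P=\sum_kc_k\cos\ell_k$, with $\ell_k$ affine, $c_k\ge0$ and $\sum c_k=\|P\|_A$. Average $N$ independent copies of $\|P\|_A\cos\ell_k$, drawing $k$ with probability proportional to $c_k$.

At a fixed point, Hoeffding's inequality bounds the probability of an error above $\Lambda\|P\|_A/\sqrt N$ by $2e^{-\Lambda^2/2}$. If the degree is at most $\omega\ge1$, the error is $O(\omega\|P\|_A)$-Lipschitz. A union bound over a grid of mesh $(\omega N)^{-1}$ on one period completes the proof. ∎

The last lemma is used in both lower bounds. Let $S\subset[0,1]^{p_0}$ have volume $|S|>0$, and let $\nu$ be the uniform law on $S$. Let $\chi_\xi:S\to\{-1,1\}$ depend on a random index $\xi$, and put $Z_f=\int f\chi_\xi\,d\nu$.

**Lemma 3.** *Let $b\ge a>0$, and suppose $g_\xi-a\chi_\xi$ is constant on $S$ for each $\xi$. Let $\mathcal H$ be a class bounded by $b$ with a uniform $(a/10)$-cover of size at most $e^H-1$. Suppose that for some $v\ge H\vee1$,*

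$$\|Z_f\|_{L_v}\le a/30\quad\text{whenever }\|f\|_\infty\le b.$$

*Then there is $\xi$ such that $\|\mathbb EG-g_\xi\|_{\rm c}\ge|S|a/2$ for every random $G\in\mathcal H$.*

*Proof.* Clip the cover to $[-b,b]$ and add the constant function $b$. Over this finite set, $\mathbb E\max|Z_f|\le e^{H/v}a/30\le a/10$. Fix $\xi$ for which the maximum is at most $a/10$. Then $|\int\chi_\xi\,d\nu|\le a/(10b)$, and $|Z_f|\le a/5$ on $\mathcal H$.

By linearity, the last bound also holds for $h=\mathbb EG$. Thus

$$|\mathrm{Cov}_\nu(h,\chi_\xi)|\le0.3a,\qquad\mathrm{Cov}_\nu(g_\xi,\chi_\xi)\ge0.99a.$$

The Cauchy–Schwarz inequality gives $\mathrm{Var}_\nu(h-g_\xi)\ge a^2/4$. Finally, $\|h-g_\xi\|_{\rm c}^2\ge2|S|^2\,\mathrm{Var}_\nu(h-g_\xi)$. ∎

### A.2 Proof of Theorem 1

Let $N$ be the right side of (2), rounded up. We construct circuits as in Lemma 1 with $M\lessapprox N$, $\epsilon_1\lessapprox\epsilon$ and $\sigma_1\lessapprox\sigma$. Running this construction with $\epsilon$ and $\sigma$ divided by a large fixed power of $\Lambda$ then proves the theorem.

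**Step 1: The low-frequency composition.** Put

$$W_l=N^{1/t_l},\qquad e_l=W_l^{-\gamma_l},\qquad\eta_{-1}=0,\qquad\eta_l=e_l\vee\eta_{l-1}^{\gamma_l\wedge1}.$$

Let $\mathbf u^{(l)}=g^{(l)}\circ\dots\circ g^{(0)}$. Define $\hat{\mathbf u}^{(l)}$ in the same way, replacing each level-$j$ component $f$ by $V_{W_j}f$. Both equal $\mathbf x$ for $l=-1$. Each $\hat{\mathbf u}^{(l)}$ is computed by a circuit of size $O(N)$. By (4) and induction,

$$\|\mathbf u^{(l)}-\hat{\mathbf u}^{(l)}\|_\infty\lesssim\eta_l,\qquad\eta_q=N^{-1/\kappa}\le\sigma.$$

Let $l_0$ be the last level with smoothness below one, or $l_0=0$ if there is none. For $l\ge l_0$ we have $\gamma_l^*=\gamma_l$, so $t_l/\gamma_l\le\kappa$. For $l\ge l_0\vee1$, unwinding the recursion gives

$$\eta_{l-1}^{\gamma_l}=\max_{i<l}N^{-1/\kappa_{il}}\le\epsilon,\tag{8}$$

because $N\ge\epsilon^{-\kappa'}$. The bound $\eta_{l-1}^{\gamma_l}\le\epsilon$ is trivial for $l=0$.

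**Step 2: Functions that can be sampled cheaply.** Call $w$ an *atom of order $\lambda\ge1$* if $\|w\|_\infty\lessapprox1/\lambda$ and there is a random circuit $U$ of size $\tilde O(N)$ with

$$\mathbb EU=w,\qquad\|U\|_\infty\lessapprox\lambda^{\kappa/2-1}\ \text{ outside a negligible event}.$$

A product of atoms of orders $\lambda$ and $\lambda'$ is an atom of order $\lambda\lambda'$, as is seen by multiplying independent circuits. Let $\mathcal A$ denote the sums of $\tilde O(1)$ atoms. Its elements are $\tilde O(1)$ in supremum norm.

The class $\mathcal A$ is preserved by bounded scalars and by a bounded number of sums and products. Only a bounded number of such operations occur below, so all implicit constants stay uniform.

**Step 3: Expansion.** We claim that, for $l_0\le l\le q$,

$$\mathbf u^{(l)}=\hat{\mathbf u}^{(l)}+\eta_l\mathbf w^{(l)}+\tilde O(\epsilon),\quad\text{with every coordinate of }\mathbf w^{(l)}\text{ in }\mathcal A.\tag{9}$$

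Fix a level-$l$ component $f$. Put

$$\bar f=V_{W_l}f+\sum_\omega f_\omega,$$

where the sum runs over the $O(\Lambda)$ values $\omega\in\{2W_l,4W_l,\dots\}$ with $\omega\le2\epsilon^{-1/\gamma_l}$. The right side telescopes to $V_\Omega f$ for some $\Omega\ge\epsilon^{-1/\gamma_l}$, even if the sum is empty. Hence $\|f-\bar f\|_\infty\lesssim\epsilon$, and $\bar f$ has Hölder norm $O(1)$. By (8), every retained $\omega$ satisfies $\omega\eta_{l-1}\le2$.

Suppose $l>l_0$ and (9) holds at $l-1$. Then $\gamma_l\ge1$, so $\bar f$ is Lipschitz. Taylor's theorem and (8) give

$$f(\mathbf u^{(l-1)})=\sum_{|\beta|<\gamma_l}\frac{\eta_{l-1}^{|\beta|}}{\beta!}\,\partial^\beta\bar f(\hat{\mathbf u}^{(l-1)})\,(\mathbf w^{(l-1)})^\beta+\tilde O(\epsilon).\tag{10}$$

For $l=l_0$, (10) holds with only its $\beta=0$ term. Indeed, either $l=0$ and the two inputs coincide, or $\gamma_l<1$ and Hölder continuity together with (8) applies.

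Insert the decomposition of $\bar f$ into (10). The $\beta=0$ term of $V_{W_l}f$ is the corresponding coordinate of $\hat{\mathbf u}^{(l)}$. For $1\le|\beta|<\gamma_l$, the function $\partial^\beta V_{W_l}f(\hat{\mathbf u}^{(l-1)})$ is bounded and has a fixed circuit of size $O(N)$. It is an atom of order one, and its coefficient is at most $\eta_{l-1}\le\eta_l$.

For a high-frequency block and any $|\beta|<\gamma_l$, set

$$P=e_l^{-1}\eta_{l-1}^{|\beta|}\,\partial^\beta f_\omega,\qquad\lambda=(\omega/W_l)^{\gamma_l}\ge1.$$

By (4),

$$\|P\|_\infty\lesssim(\omega\eta_{l-1})^{|\beta|}/\lambda\lesssim1/\lambda.$$

Lemma 2 and (7) give an unbiased $\tilde P$ such that, outside a negligible event,

$$\|\tilde P\|_\infty\lessapprox\lambda^{-1}(\omega/W_l)^{t_l/2}\le\lambda^{\kappa/2-1}.$$

So $P(\hat{\mathbf u}^{(l-1)})$ is an atom of order $\lambda$, and its coefficient is at most $e_l\le\eta_l$. Step 2 now gives (9).

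**Step 4: Truncation.** At the last level,

$$g=\hat u^{(q)}+\eta_q\sum_jw_j+\tilde O(\epsilon),$$

with $\tilde O(1)$ atoms $w_j$ of orders $\lambda_j$. Discard those with $\lambda_j>\eta_q/\epsilon$. Their total contribution is $\tilde O(\epsilon)$. Replace the others by their random circuits, and call the result $U$. Then $\|\mathbb EU-g\|_\infty\lessapprox\epsilon$.

The function $\lambda^{\kappa/2-1}$ is monotone, so on $[1,\eta_q/\epsilon]$ it is largest at an endpoint. Outside a negligible event,

$$\|U-g\|_\infty\lessapprox\eta_q+\eta_q(\eta_q/\epsilon)^{\kappa/2-1}=N^{-1/\kappa}+(\epsilon^{2-\kappa}/N)^{1/2}\le2\sigma.$$

Take $U_0=\hat u^{(q)}$ in Lemma 1. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

The hard function computes the parity of $m=m_{il}$ signs, each read from its own random table.

Put $t=t_i$, and let $J=k^t$ for an integer $k$ chosen below. For $\boldsymbol\alpha\in\{0,\dots,k-1\}^t$, let $Q_{\boldsymbol\alpha}=(\boldsymbol\alpha+[1/4,3/4]^t)/k$. Split the first $mt$ covariates into blocks $\mathbf x^{(1)},\dots,\mathbf x^{(m)}$. Let $S$ be the set on which each $\mathbf x^{(j)}$ lies in some $Q_{\boldsymbol\alpha_j}$, so that $|S|=2^{-mt}$. With independent uniform signs $\xi_{j,\boldsymbol\alpha}$, define on $S$

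$$\chi_\xi=-\prod_{j=1}^m\xi_{j,\boldsymbol\alpha_j}.$$

Fix a smooth $\varphi:\mathbb R^t\to[0,1]$, supported in $(0,1)^t$ and equal to one on $[1/4,3/4]^t$. For a small constant $c_1>0$, build $g_\xi$ as follows. Unused components are zero, and Condition B supplies enough coordinates.

- Levels before $i$ copy the first $mt$ covariates.
- Level $i$ has the $m$ outputs $A_i\sum_{\boldsymbol\alpha}\mathbb I(\xi_{j,\boldsymbol\alpha}=-1)\,\varphi(k\mathbf x^{(j)}-\boldsymbol\alpha)$, where $A_i=c_1k^{-\gamma_i}$.
- Each level $j$ with $i<j<l$ splits its inputs into groups of size $t_j$. A group with sum $z$ is mapped to $c_1z$ if $\gamma_j\ge1$, and to $c_1A_{j-1}^{\gamma_j}\min(z/A_{j-1},m)$ otherwise. Put $A_j=c_1A_{j-1}^{\gamma_j\wedge1}$.
- If $l>i$, level $l$ maps the sum $z$ of its $t_l$ inputs to $c_1A_{l-1}^{\gamma_l}\sin^2\{\pi z/(2A_{l-1})\}$.
- Each level $j>l$ applies $z\mapsto z^{\gamma_j\wedge1}$.

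The copying and power maps have Hölder norm at most two on $[0,1]$. By scaling, the other components have norm $O(c_1)$, uniformly in $k$. For small $c_1$, all components take values in $[0,1]$ and vanish at the origin. Hence $g_\xi\in\mathcal G$.

On $S$, each output of a level $j$ with $i\le j<l$ equals $A_j$ times the number of negative signs feeding it. Level $l$ detects whether the total is odd. Therefore

$$g_\xi=a(1+\chi_\xi)\ \text{ on }S,\qquad0\le g_\xi\le2a\ \text{ everywhere},\qquad a=c_2J^{-1/\kappa_{il}},$$

for a constant $c_2>0$. This also holds when $l=i$.

Choose the largest $k$ with $a\ge2^{mt+3}\epsilon$. For small $c$, (3) forces $\epsilon$ to be small. So $k$ exists, $a\asymp\epsilon$ and $J\asymp\epsilon^{-\kappa_{il}}$.

Put $b=\sigma+2a\lesssim\sigma$ and $\mathcal H=\{f\in\mathcal F_s:\|f\|_\infty\le b\}$. This class contains every member of $\mathcal F_s$ within $\sigma$ of any $g_\xi$. By (5), we may take $2\le H\lesssim sL\log(s/\epsilon)$ in Lemma 3.

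If $\|f\|_\infty\le b$, then $Z_f$ is a sum of $J^m$ distinct monomials of degree $m$, with coefficients of modulus at most $bJ^{-m}$. Thus $\|Z_f\|_{L_2}\le bJ^{-m/2}$. By (6) and (3),

$$\|Z_f\|_{L_H}\le b(H/J)^{m/2}\lesssim c^{m/2}\epsilon.$$

This is at most $a/30$ for small $c$. Lemma 3 gives the lower bound $|S|a/2\ge4\epsilon$, which proves Theorem 2.

For the corollary, an $(\epsilon,\sigma)$-representation has $\|\mathbb EG-g\|_{\rm c}\le2\epsilon$. So (3) fails at $s=s^*(\epsilon,\sigma)$. At this $s$, Theorem 1 gives $L\log(s/\epsilon)\lessapprox1$. Hence

$$s^*(\epsilon,\sigma)\gtrapprox\max_{i\le l}\epsilon^{-\kappa_{il}}(\epsilon/\sigma)^{2/m_{il}}.$$

The terms with $i=l$ give $\epsilon^{2-\kappa}\sigma^{-2}$. If $\sigma\le1$, the same argument with $\sigma$ in place of $\epsilon$ gives $s^*\gtrapprox\sigma^{-\kappa}$, and for $\sigma>1$ this bound is trivial. Together with Theorem 1, these bounds prove (i) and (ii). Part (iii) follows from $\kappa=t/\gamma$, $\kappa'=\kappa_{0q}=t/\gamma^2$ and $m_{0q}=t^q$. ∎

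### A.4 Proof of Theorem 3

**Upper bound.** Write $g=f(h_1,\dots,h_t)$, with components extended as in Section A.1. Put $N=\lceil\Lambda^{C_1}\epsilon^{-t+2/(t+1)}\rceil$ for a large constant $C_1$, and $W=N^{1/t}$.

Let $\theta$ be a cardinal B-spline of degree $t+1$. It is nonnegative, compactly supported and $C^t$, and its integer translates sum to one. Its truncated-power formula is a circuit of bounded size. Define

$$\theta^\omega_{j,k}=\theta(\omega V_\omega h_j-k),\qquad g_\omega=\sum_{\mathbf k\in\mathbb Z^t}f(\mathbf k/\omega)\prod_{j=1}^t\theta^\omega_{j,k_j}.$$

Wherever $\theta^\omega_{j,k}\ne0$, we have $|h_j-k/\omega|\lesssim1/\omega$. Hence $\|g_\omega-g\|_\infty\lesssim1/\omega$. The functions $\tau_{\mathbf z}=\prod_j\theta^W_{j,z_j}$, $\mathbf z\in\mathbb Z^t$, form a partition of unity with $O(N)$ nonzero members. One circuit of size $O(N)$ computes all of them and $g_W$.

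Fix $\omega\in\{2W,4W,\dots\}$ with $\omega\le2/\epsilon$. For a pair $o=(k,k')$, put $\pi_{j,o}=\theta^\omega_{j,k}\theta^{\omega/2}_{j,k'}$. Then

$$g_\omega-g_{\omega/2}=\sum_{\mathbf o}D(\mathbf o)\prod_j\pi_{j,o_j},\qquad D(\mathbf o)=f(\mathbf k/\omega)-f(2\mathbf k'/\omega).$$

Let $\mathcal O_{\mathbf z}$ be the set of $\mathbf o$ for which $\tau_{\mathbf z}\prod_j\pi_{j,o_j}$ is not identically zero. On this set, $|k_j-2k_j'|\lesssim1$ and $|k_j/\omega-z_j/W|\lesssim1/W$. Thus $|\mathcal O_{\mathbf z}|\lesssim\omega^t/N$, and $|D|\lesssim1/\omega$ on $\mathcal O_{\mathbf z}$.

Draw independent uniform signs $\xi_{j,o}$ and set

$$R_{\mathbf z}=\sum_{\mathbf o\in\mathcal O_{\mathbf z}}D(\mathbf o)\prod_j\xi_{j,o_j},\qquad\Psi_j=\sum_o\xi_{j,o}\pi_{j,o}.$$

Distinct sign monomials are orthogonal, so

$$\mathbb E\Big[\sum_{\mathbf z}\tau_{\mathbf z}R_{\mathbf z}\prod_j\Psi_j\Big]=g_\omega-g_{\omega/2}.\tag{11}$$

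By (6) with $v=\Lambda^2$ and Markov's inequality, $\max_{\mathbf z}|R_{\mathbf z}|\lessapprox\omega^{-1}(\omega^t/N)^{1/2}$ outside a negligible event.

Each $\Psi_j$ is a periodic function of $t$ variables, bounded by one. Bernstein's inequality gives $\|\partial^\beta(\omega V_\omega h_j)\|_\infty\lesssim\omega^{|\beta|}$ for $|\beta|\ge1$. The chain rule and bounded overlap then give $\|\partial^\beta\Psi_j\|_\infty\lesssim\omega^{|\beta|}$ for $|\beta|\le t$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|\Psi_j\|_A^2\le\sum_{\mathbf k}(1+|\mathbf k|/\omega)^{-2t}\ \sum_{\mathbf k}(1+|\mathbf k|/\omega)^{2t}|\hat\Psi_j(\mathbf k)|^2\lesssim\omega^t.$$

Replace $\Psi_j$ by $V_\Omega\Psi_j$, with $\Omega=\epsilon^{-C}$ so large that the bracket in (11) changes by at most $\epsilon^2$. This does not increase $\|\cdot\|_A$. Given the signs, apply Lemma 2 independently to these $t$ polynomials.

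The bracket becomes a random circuit $U_\omega$ of size $O(N)$, with mean within $\epsilon^2$ of $g_\omega-g_{\omega/2}$. Outside a negligible event,

$$\|U_\omega\|_\infty\lessapprox\omega^{-1}(\omega^t/N)^{(t+1)/2}\lesssim\Lambda^{-C_1(t+1)/2}.$$

For large $C_1$, the circuit $U=g_W+\sum_\omega U_\omega$ therefore has bias $O(\epsilon)$ and, outside a negligible event, spread $o(1)$. Apply Lemma 1 with $U_0=g_W$, and rescale $\epsilon$ by a constant.

**Lower bound.** Use the sets $Q_{\boldsymbol\alpha}$ and $S$ of Section A.3, with $m=t$ and $J=k^t$. Add a further table of independent signs $\xi_{0,\boldsymbol\alpha}$. On $Q_{\boldsymbol\alpha}$, define

$$h_j=\frac{2\alpha_1+\mathbb I(\xi_{j,\boldsymbol\alpha}=-1)}{6k},\qquad j=1,\dots,t.$$

Put $a=1/(12k)$. For $\mathbf z\in\{0,\dots,k-1\}^t$ and $\mathbf e\in\{0,1\}^t$, define

$$f\Big(\frac{2\mathbf z+\mathbf e}{6k}\Big)=a\,\xi_{0,\mathbf z}(-1)^{e_1+\dots+e_t}.$$

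These functions are 1-Lipschitz where defined, because distinct cubes are at distance at least $|\boldsymbol\alpha-\boldsymbol\alpha'|_\infty/(2k)$ and distinct grid points are at distance at least $2a$. Extend them with the same Lipschitz constant, and clip to $[0,1]$ and $[-a,a]$ respectively.

After subtracting a constant from $f$, the function $g_\xi=f(h_1(\mathbf x^{(1)}),\dots,h_t(\mathbf x^{(t)}))$ belongs to $\mathcal G$. On $S$ it equals a constant plus $a\chi_\xi$, where

$$\chi_\xi=\xi_{0,(\alpha_{1,1},\dots,\alpha_{t,1})}\prod_{j=1}^t\xi_{j,\boldsymbol\alpha_j}$$

and $\alpha_{j,1}$ is the first coordinate of $\boldsymbol\alpha_j$.

Let $\|h\|_\infty\le F$, and let $v\ge k$ be an integer. Expanding the power gives $\mathbb EZ_h^{2v}\le F^{2v}p$. Here $p$ is the probability that $2v$ independent points drawn from $\nu$ read every entry of all $t+1$ tables an even number of times.

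For table $0$ this requires a pairing of the points with equal addresses within pairs. There are at most $(2v)^v$ pairings, and each is matched with probability $J^{-v}$. Condition on one being matched. The $t$ blocks remain independent. In each block, the $v$ pairs have independent uniform first coordinates, and the other coordinates of the $2v$ addresses are independent and uniform.

Suppose $v_z$ pairs have first coordinate $z$ in a given block. Another union bound over pairings shows that this block's table is read evenly with probability at most $\prod_z(2v_z/k^{t-1})^{v_z}$. The counts are multinomial, so

$$\mathbb E\prod_zv_z^{v_z}=\frac{v!}{k^v}\sum_{\sum v_z=v}\ \prod_z\frac{v_z^{v_z}}{v_z!}\le\Big(\frac{ev}k\Big)^v\binom{v+k-1}v\le\Big(\frac{4ev}k\Big)^v.$$

It follows that $p\le(8ev/J)^{(t+1)v}$, and hence

$$\|Z_h\|_{L_{2v}}\le F(8ev/J)^{(t+1)/2}.$$

Take $v=\lfloor ck^{t-2/(t+1)}\rfloor$. For small $c$ the last bound is at most $a/30$. For large $k$ we also have $v\ge k$, since $t-2/(t+1)>1$.

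Choose $k\asymp1/\epsilon$ with $|S|a/2\ge4\epsilon$. By (5), Lemma 3 applies to $\mathcal F_s$ whenever $sL\log(s/\epsilon)\le c'v$ for a small constant $c'$. Therefore $s^*(\epsilon)\gtrapprox\epsilon^{-t+2/(t+1)}$. ∎

### A.5 Proof of Theorem 4

**Part (i).** The bound on $s$ is Theorem 1 with $\sigma=1$. Given the pilots, the contrasts of $\hat g^b-\tilde g^b$ at a fixed pair are independent and bounded by two. Their means are at most $2\epsilon$ in modulus. This gives $\mathbb E(\hat\psi_B-\tilde\psi_B)^2\le4\epsilon^2+4/B$.

After integrating over pairs and using convexity, it remains to show that $\mathbb E\|\tilde g^b-g_0\|_{\rm c}^2\lesssim\phi_r$.

Put $y_{\mathbf x}(u)=P(T\ge u\mid\mathbf X=\mathbf x)$. Conditionally independent censoring gives

$$P(Y=1\mid\mathbf X,\mathbf X')=e^{g_0(\mathbf X)}\int_0^\tau y_{\mathbf X}\,y_{\mathbf X'}\,\lambda_0\,du.$$

The integral is symmetric in the two subjects, so $\mathbb E(Y\mid I=1,\mathbf X,\mathbf X')=p_{g_0}$. Condition C yields

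$$\int_0^\tau y_{\mathbf X}\lambda_0\,du\ge e^{-K}c_0,\qquad\int_0^\tau\lambda_0\,du\le e^K\log(1/c_0).$$

Both $y_{\mathbf X}$ and $y_{\mathbf X'}$ are nonincreasing. Chebyshev's integral inequality therefore gives $P(I=1\mid\mathbf X,\mathbf X')\ge c$.

The excess loss $I(Y-p_g)^2-I(Y-p_{g_0})^2$ is bounded by one. Its mean is $\mathcal E(g)=\mathbb E[I(p_g-p_{g_0})^2]$, and its second moment is at most $4\mathcal E(g)$. Let $\mathcal E_r(g)$ be its average over the pairs in a subsample. By Bernstein's concentration inequality, with probability at least $1-2e^{-z}$,

$$|\mathcal E_r(g)-\mathcal E(g)|\le\tfrac12\mathcal E(g)+C(z+\log|\mathcal N|)/r\quad\text{for all }g\in\mathcal N.$$

Using the minimizing property of $\tilde g^b$ and integrating over $z$,

$$\mathbb E\,\mathcal E(\tilde g^b)\lesssim\min_{g\in\mathcal N}\mathcal E(g)+\frac{1+\log|\mathcal N|}r.$$

A $\gamma$-Hölder ball in $t$ variables has uniform $\eta$-entropy $O(\eta^{-t/\gamma})$ (Kolmogorov and Tikhomirov, 1959). Cover the extended level-$i$ components at radius $c\eta^{\gamma_i/\gamma_i^*}$, for each of the finitely many choices of active coordinates. This shows that $\mathcal G$ has $\eta$-entropy $O(\eta^{-\kappa})$. Hence $\log|\mathcal N|\lesssim\phi_r^{-\kappa/2}=r\phi_r$.

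The logistic function has derivative bounded above and away from zero on $[-2K,2K]$, and the design density is bounded below. Therefore

$$\|g-g_0\|_{\rm c}^2\lesssim\mathcal E(g)\lesssim\|g-g_0\|_\infty^2\qquad(g\in\mathcal G).$$

Combining these bounds proves (i).

**Part (ii).** If $\underline\rho=0$, the hypothesis is void for small $c$. Otherwise apply Theorem 2 with $\sigma=F+K$ and a pair $(i,l)$ attaining $\underline\rho$.

A realized ensemble is the mean of a uniformly chosen member, which gives the first assertion. Its expectation is also the mean of a random element of $\mathcal F_s$, so $\|\mathbb E\hat g_B-g_0\|_{\rm c}\ge4\epsilon$. Some pair of profiles therefore has absolute bias at least $4\epsilon$. ∎
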